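# Bandit Learning with Unknown Herding Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the avg-herding bandit model of Tang and Ho, in which an arm of quality θ and average rating ρ is rated positively with probability F(θ, ρ). For a known F whose slope in ρ is at most 1 − λ, with λ < 1/2, they bound the regret from an arm with gap Δ by $O((\ln T)^{1/(2\lambda)}\Delta^{1-1/\lambda})$. We reduce this to $O(\ln T/\Delta+\Delta^{1-1/\lambda})$ with an algorithm that does not know F. We then determine the minimax regret. If the unknown F has smoothness s ≥ 1 in ρ and is bi-Lipschitz in θ, the regret with K arms is $\sqrt{KT}+T^{1-s\lambda}$ up to logarithmic factors. For fixed K, our upper and lower bounds agree up to constants. Finally, when the slope may exceed one, we show that logarithmic regret is achievable if F is known, while linear regret is unavoidable if it is not.

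## 1 Introduction

A bandit learner repeatedly chooses among arms of unknown quality, and its regret is the reward it loses relative to the best arm. On a rating platform, the learner sees ratings in place of rewards. Ratings are subject to herding: a user who is shown a high average is more inclined to rate positively.

Tang and Ho [14] describe this effect by a feedback function F(θ, ρ). Suppose that the learner knows F and that $0\le\partial F/\partial\rho\le1-\lambda$. Their main upper bound (Theorem 4.6 of [14]) states that the algorithm Avg-UCB has regret

$$O\Big(\sum_{k:\Delta_k>0}\Delta_k\big(\ln T/\Delta_k^2\big)^{\max\{1,\,1/(2\lambda)\}}\Big),\tag{1}$$

where $\Delta_k$ is the gap of arm k. For λ < 1/2 this grows faster than ln T, and it gives $\tilde O(K^\lambda T^{1-\lambda})$ in the worst case. No lower bound accompanies it. Knowledge of F is also a demanding requirement, since F relates ratings to qualities that the platform never observes.

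In this paper we remove that requirement, improve (1), and prove matching lower bounds. Under strong herding, the average rating approaches its limit slowly but along a nearly deterministic path, so the limit can be found by extrapolation. If F is s-smooth in ρ, a UCB algorithm built on this idea has regret

$$O\Big(\sum_{k:\Delta_k>0}\Big(\frac{\ln T}{\Delta_k}+\Delta_k^{1-1/(s\lambda)}\Big)\Big)$$

(Theorem 4.4). The case s = 1 needs no assumption beyond those used in [14]. Herding thus contributes an additive term that does not grow with T.

We next show that the herding term need not be paid for every arm, because arms whose ratings follow the same path can share one extrapolation. If F is also Lipschitz in θ, this gives regret $\tilde O(\sqrt{KT}+T^{1-s\lambda})$ (Theorem 4.7). Both terms are necessary (Theorem 5.1). In particular, regret $\tilde O(\sqrt T)$ is possible without knowing F exactly when sλ ≥ 1/2.

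Tang and Ho also ask what happens when the slope condition fails, so that their latent potential is non-convex. We show that the answer depends on whether F is known (Proposition 4.5 and Theorem 5.3). Complete proofs are in the appendices.

## 2 Related Work

**Bandits with biased feedback.** The closest work is [14], whose model and stochastic approximation viewpoint we adopt. We know of no later improvement of (1) in that model. Xu et al. [17] study contextual bandits with linear herding of unknown weight. Their regret bound is expressed through the best attainable confidence width for that weight. Faw et al. [9] allow an unknown bias function of the fraction of rounds in which an arm was played, and the learner can equalize these fractions by playing arms in turn. Here the bias is nonparametric and its argument is generated by the users.

**Ratings under herding.** The ratings of one arm form a generalized urn process [11]. In the linear case, the change of behavior at λ = 1/2 is classical [10]. Xie and Zhong [16] study how herding slows the convergence of average ratings. Knyazev and Oosterhuis [12] correct each rating for a known linear herding term. The estimator in Proposition 4.5 is a nonlinear version of their correction. Our main results concern the case in which no such correction is available.

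**Techniques.** Extrapolating a slowly converging sequence goes back at least to Aitken [1], and Cella et al. [7] extrapolate parametric learning curves in rested bandits. Our exploration bonus is that of MOSS and its anytime version [2, 8]. Our second algorithm builds on phased elimination [4]. We also use the ODE method of stochastic approximation [5], as well as local polynomial fitting and Le Cam's two-point method [15].

## 3 Problem Setting

There are K ≥ 2 arms with unknown qualities $\theta_k\in[0,1]$. Let $\theta^*=\max_k\theta_k$ and $\Delta_k=\theta^*-\theta_k$. In round t the learner plays an arm $I_t$. A user receives a hidden reward of mean $\theta_{I_t}$ and leaves a binary rating. We assume $T\ge\max\{K,3\}$.

**User feedback models**

We index an arm's history by its own number of plays. Let $X_{k,n}$ be the n-th rating of arm k, and let $\rho_{k,n}$ be the average of its first n ratings, with $\rho_{k,0}=0$. Given the past,

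$$X_{k,n+1}\sim\mathrm{Bernoulli}[F(\theta_k,\rho_{k,n})],\qquad F:[0,1]^2\to[0,1].$$

We may regard the K rating sequences as drawn independently in advance. For parameters $D,\lambda\in(0,1]$ and $s,M\ge1$, consider the following conditions.

- **B1.** $F(\theta,\rho)-F(\theta',\rho)\ge D(\theta-\theta')$ whenever θ ≥ θ′.
- **B2.** $0\le F(\theta,\rho)-F(\theta,\rho')\le(1-\lambda)(\rho-\rho')$ whenever ρ ≥ ρ′.
- **B3.** For all θ, x ∈ [0,1], some polynomial P of degree at most $\ell=\lceil s\rceil-1$ satisfies $|F(\theta,y)-P(y)|\le M|y-x|^s$ for all y ∈ [0,1].
- **B4.** $F(\theta,\rho)-F(\theta',\rho)\le\theta-\theta'$ whenever θ ≥ θ′.

The proof of (1) uses B2, with λ written $\bar\lambda$, and it uses B1 through Lemma B.3 of [14]. Condition B3 is Hölder smoothness, and it follows from B2 when s = M = 1. Among our upper bounds, only Theorem 4.7 needs B4. That condition holds whenever the rating depends on θ only through a Bernoulli(θ) reward, since F is then affine in θ.

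Unless stated otherwise, the learner knows these parameters but not F.

**Regret notions**

The regret is $R(T)=\sum_{t\le T}\Delta_{I_t}$. The minimax regret $\mathcal R(K,T)$ is the infimum over algorithms of the supremum of $\mathbb E[R(T)]$ over all qualities and all F satisfying B1–B4.

Let $\alpha=\min\{1/2,s\lambda\}$. We call $(s,\lambda)=(1,1/2)$ the *critical case*, and for x ≥ 1 we set

$$\psi(x)=\begin{cases}\sqrt{\ln(ex)/x}&\text{in the critical case},\\ x^{-\alpha}&\text{otherwise.}\end{cases}$$

Positive constants c and C may change from line to line. Unless stated otherwise, they and the constants in ≍ depend only on λ, s and M.

## 4 Bandits with an Unknown Avg-Herding Feedback Function

We assume B1–B3 in this section, except in Proposition 4.5. We first study a single arm and then design the bandit algorithms.

### 4.1 Stochastic process of feedback generation

Drop the arm index and write f = F(θ, ·). By B2, f has a unique fixed point r = r(θ), which we call the equilibrium. Moreover, for each x,

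$$f(x)-x=-\mu\,(x-r)\quad\text{for some }\mu\in[\lambda,1].\tag{2}$$

Taking x = r(θ′) shows that, for θ ≥ θ′,

$$r(\theta)-r(\theta')\ge D(\theta-\theta'),\qquad\text{and under B4,}\quad r(\theta)-r(\theta')\le(\theta-\theta')/\lambda.\tag{3}$$

It therefore suffices to rank the arms by their equilibria.

*Window n* is the stretch $\rho_n,\dots,\rho_{2n}$. We measure the fit of a function g on this window by

$$Z_n(g)=\max_{n\le j\le2n}\Big|\sum_{i=n}^{j-1}\frac{X_{i+1}-g(\rho_i)}{i+1}\Big|.$$

Define the noise $Z_n=Z_n(f)$, the distance $d_n=|\rho_n-r|$, and the displacement $\omega_n=|\rho_{2n}-\rho_n|$. Of these three, only $\omega_n$ is observable. Also put

$$V_n=\sum_{j=1}^nj^{2\lambda-2},\qquad v_n=n^{-\lambda}\sqrt{V_n}.$$

Then $v_n$ has order $n^{-\lambda}$, $\sqrt{\ln(en)/n}$ or $n^{-1/2}$, according as λ is below, equal to or above 1/2. Hence

$$n^{-1/2}+v_n^s\asymp\psi(n).\tag{4}$$

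**Lemma 4.1.** *For n ≥ 1 and x > 0,*
$$\mathbb P(Z_n\ge x)\le2e^{-4nx^2},\qquad\mathbb P(d_n\ge x)\le2e^{-x^2/(4v_n^2)}.$$
*The first bound holds for every F.*

The second bound is a form of Theorem 4.3 of [14], and its slow rate is the source of the exponent in (1). The next lemma shows that an average far from equilibrium must move steadily toward it.

**Lemma 4.2.** *Let σ be the sign of $\rho_n-r$. On every sample path, for n ≤ i ≤ j ≤ 2n,*

- *(a)* $|\rho_j-r|\le d_n+2Z_n$;
- *(b)* $\sigma(\rho_i-\rho_j)\ge\lambda d_n\frac{j-i}{4n}-4Z_n$;
- *(c)* $\lambda d_n/4-2Z_n\le\omega_n\le d_n+2Z_n$.

Let $n_0=2\ell+2$ and $\mathcal N=\{n_02^i:i\ge0\}$. For $n\in\mathcal N$, choose a polynomial $\hat p$ of degree at most ℓ that minimizes $Z_n(\hat p)$. This is a linear program. Our estimate of the equilibrium is

$$\hat r_n\in\operatorname*{argmin}_{x\in J}|\hat p(x)-x|,\qquad J=\{x\in[0,1]:|x-\rho_n|\le8\omega_n/\lambda\}.\tag{5}$$

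**Theorem 4.3.** *Let $Q=300n_0/\lambda^2$ and $C_0=MQ^{2s+2}$. On every sample path and for every $n\in\mathcal N$,*
$$|\hat r_n-r|\le C_0\,(Z_n+\omega_n^s).$$

*Proof Sketch.* If $d_n=O(Z_n)$, every point of J is accurate enough. Otherwise the window sweeps an interval whose length is comparable to its distance from r. Polynomial extrapolation over that distance magnifies errors only by a constant. See Appendix B.3. □

The error of $\hat r_n$ thus has order ψ(n), and its bias is controlled by an observable quantity.

### 4.2 Designing bandit algorithms

Write $\ln_+x=\max\{\ln x,0\}$ and $\beta_t(n)=\sqrt{\ln_+(t/(\kappa n))/n}$, where κ is a parameter.

> **Algorithm 1: Extrapolated UCB**
>
> **Input:** λ, s, M, and κ ∈ {1, K}.
>
> Play each arm $2n_0$ times. In each later round t:
>
> 1. For each arm k, take the largest $n\in\mathcal N$ such that k has been played at least 2n times. Set $U_{k,t}=\hat r_{k,n}+C_0\big(\omega_{k,n}^s+\beta_t(n)\big)$.
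> 2. Play an arm that maximizes $U_{k,t}$.

The algorithm uses none of F, D and T.

**Theorem 4.4.** *Suppose B1–B3 hold. With κ = 1, Algorithm 1 satisfies*
$$\mathbb E[R(T)]\le C\sum_{k:\Delta_k>0}\Delta_k\Big(\frac{\ln T}{(D\Delta_k)^2}+\frac1{(D\Delta_k)^{1/(s\lambda)}}\Big).$$
*With κ = K, it satisfies $\mathbb E[R(T)]\le(C/D)\,T\psi(T/K)$.*

To compare with (1), take s = 1 and λ < 1/2. The bound on the number of plays of an arm with gap Δ falls from the product $(\ln T)^{1/(2\lambda)}\Delta^{-1/\lambda}$ to the sum $\Delta^{-2}\ln T+\Delta^{-1/\lambda}$. Smoothness lowers it further. For λ = 1/4 and s = 2, the bound $\Delta^{-4}\ln^2T$ becomes $\Delta^{-2}\ln T$, which is the optimal order even for unbiased feedback [13].

**What if F is known.** The same index then works with no condition on the dependence on ρ. With the convention sup ∅ = 0, define

$$\hat\theta_n=\sup\Big\{\vartheta\in[0,1]:\sum_{i=n}^{2n-1}\frac{X_{i+1}-F(\vartheta,\rho_i)}{i+1}\ge0\Big\}.$$

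**Proposition 4.5.** *Suppose only that F is known and satisfies B1. Run Algorithm 1 with $n_0=2$ and index $U_{k,t}=D\hat\theta_{k,n}+2\beta_t(n)$. The expected regret is $O(D^{-2}\sum_{k:\Delta_k>0}\ln T/\Delta_k)$ for κ = 1 and $O(\sqrt{KT}/D)$ for κ = K, with absolute constants.*

### 4.3 Sharing estimates across arms

When sλ < 1/2, Theorem 4.4 gives worst-case regret $O(K^{s\lambda}T^{1-s\lambda})$. We now remove the factor $K^{s\lambda}$. Let $\Psi_\theta(x)$ be the value at time ln 2 of the solution of $\dot y=F(\theta,y)-y$ with y(0) = x.

**Lemma 4.6.** *The map $\Psi_\theta$ is 1-Lipschitz, and $|\rho_{2n}-\Psi_\theta(\rho_n)|\le2Z_n+1/n$ for all n ≥ 1. Under B4, for θ ≥ θ′,*
$$\tfrac D2(\theta-\theta')\le\Psi_\theta(x)-\Psi_{\theta'}(x)\le\theta-\theta'.$$

Two arms therefore have nearly equal quality if a window of one begins and ends where a window of the other does. Checking this to accuracy ε takes only about $\varepsilon^{-2}\ln T$ plays. The algorithm below aligns the windows at dyadic points so that few groups of arms arise. Let $C_1=2C_0+18/(D\lambda)$.

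> **Algorithm 2: Pooled Elimination**
>
> **Input:** λ, s, M, D, T. All arms start active.
>
> For phases i = 0, 1, 2, …, stopping as soon as T rounds have been played:
>
> 1. Set $\varepsilon=2^{-i}$, and let n be the least element of $\mathcal N$ with $n\ge\varepsilon^{-2}\ln T$. Play each active arm until it has at least 4n ratings.
> 2. For each active arm k, let
> $$H_k=\Big[\min_{n\le j\le2n}\rho_{k,j}-\varepsilon,\ \max_{n\le j\le2n}\rho_{k,j}+\varepsilon\Big]\cap[0,1].$$
> Choose a dyadic rational $x_k\in H_k$ of least denominator, and an integer $a_k\in[n,2n]$ with $|\rho_{k,a_k}-x_k|\le\varepsilon$. Give arm k the label $(x_k,\lfloor\rho_{k,2a_k}/\varepsilon\rfloor)$.
> 3. For each label in use, choose one arm j carrying it. Playing j as needed, find the least $n'\in\mathcal N$ with n′ ≥ n and $\omega_{j,n'}^s\le\varepsilon$. Give every arm with this label the score $\hat r_{j,n'}$.
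> 4. Deactivate the arms whose score is more than $2C_1\varepsilon$ below the highest score.

The index $a_k$ exists because consecutive averages in the window differ by at most 1/n ≤ ε.

**Theorem 4.7.** *Suppose B1–B4 hold. For a constant C depending on λ, s, M and D, Algorithm 2 satisfies*
$$\mathbb E[R(T)]\le C\Big(\sqrt{KT\ln T}+T^{1-\alpha}(\ln T)^{1+s/2}\Big).$$

*Proof Sketch.* All scores have error O(ε). By Lemma 4.2(c), the distance from $H_k$ to the best equilibrium is at most a constant times the length of $H_k$. Each dyadic scale therefore supplies O(1) labels, and only O(ln T) arms undergo Step 3 in a phase. See Appendix B.7. □

## 5 Limits of Learning with an Unknown Feedback Function

### 5.1 The minimax lower bound

**Theorem 5.1.** *Suppose D ≤ λ/2. Then $\mathcal R(K,T)\ge c\big(\sqrt{KT}+T\psi(T)\big)$.*

*Proof Sketch.* Take two arms of quality near 1/2. With constant probability, one average approaches 1/2 from above and the other from below, leaving between them an interval of width about $v_T$. An s-smooth change of F across this interval can reverse a quality gap of order $v_T^s$ without affecting the observed ratings. See Appendix C.1. □

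Theorems 4.4, 4.7 and 5.1 together give the minimax rates.

**Corollary 5.2.** *Suppose D ≤ λ/2. Uniformly in K, we have $\mathcal R(K,T)=\tilde\Theta(\sqrt{KT}+T^{1-s\lambda})$. Moreover, up to constant factors:*

| Regime | Order of $\mathcal R(K,T)$ |
|---|---|
| sλ < 1/2, K fixed | $T^{1-s\lambda}$ |
| s = 1 and λ = 1/2, K fixed | $\sqrt{T\ln T}$ |
| all other (s, λ), uniformly in K | $\sqrt{KT}$ |

When sλ < 1/2, the two-armed instances in the proof have gap $\Delta\asymp T^{-s\lambda}$ and force regret $c\Delta^{1-1/(s\lambda)}$. The exponent of the additive term in Theorem 4.4 is therefore also optimal.

### 5.2 The impossibility result

**Theorem 5.3.** *For every L > 1 there are two instances A and B with two arms, and a constant $c_L>0$, with the following properties. Both feedback functions are infinitely differentiable and satisfy B1 with D = 2/5, B4, and $0\le\partial F/\partial\rho\le L$. Every algorithm that is not told the feedback function satisfies, for all T,*
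$$\mathbb E_A[R(T)]+\mathbb E_B[R(T)]\ge c_LT.$$

By Proposition 4.5, a learner who knows F has logarithmic regret on both instances.

## 6 Discussion on the Applications

A platform can estimate F through experiments that compare users' experiences with their ratings. Our results indicate when this is worthwhile. If sλ > 1/2, knowing F does not change the order of the minimax regret. If sλ < 1/2, it removes a term of order $T^{1-s\lambda}$. This term does not grow with the number of items, so it matters less for large catalogues. If the slope of F can exceed one, some knowledge of F beyond monotonicity and smoothness is necessary.

## 7 Conclusion and Future Work

Under avg-herding with slope bounded below one, logarithmic regret does not require knowledge of the feedback function. The minimax exponent is max{1/2, 1 − sλ}.

A polylogarithmic gap remains when K grows and either sλ < 1/2 or (s, λ) is critical. We have not optimized the constants, and our algorithms take λ, s and M as inputs. Closing the gap and determining the cost of adapting to these parameters are natural next steps.

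## References

[1] A. C. Aitken. On Bernoulli's numerical solution of algebraic equations. *Proc. Royal Society of Edinburgh*, 46, 1926.

[2] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Computing*, 32(1), 2002.

[4] P. Auer and R. Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 61, 2010.

[5] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

[6] S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 5(1), 2012.

[7] L. Cella, C. Gentile, and M. Pontil. Online model selection: A rested bandit formulation. arXiv:2012.03522, 2020.

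[8] R. Degenne and V. Perchet. Anytime optimal algorithms in stochastic multi-armed bandits. *ICML*, 2016.

[9] M. Faw, C. Caramanis, and J. Hoffmann. On mitigating affinity bias through bandits with evolving biased feedback. arXiv:2503.05662, 2025.

[10] C. C. Heyde. Asymptotics and criticality for a correlated Bernoulli process. *Australian & New Zealand J. Statistics*, 46, 2004.

[11] B. M. Hill, D. Lane, and W. Sudderth. A strong law for some generalized urn processes. *Annals of Probability*, 8, 1980.

[12] N. Knyazev and H. Oosterhuis. The bandwagon effect: Not just another bias. *ICTIR*, 2022.

[13] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1), 1985.

[14] W. Tang and C.-J. Ho. Bandit learning with biased human feedback. *AAMAS*, 2019.

[15] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

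[16] H. Xie and M. Zhong. Robust product rating rules against herding effects: Theory and applications. *ICDM*, 2020.

[17] L. Xu, L. Wang, H. Xie, and M. Zhou. Contextual bandit with herding effects: Algorithms and recommendation applications. arXiv:2408.14432, 2024.

## A Useful Lemmas

**Lemma A.1 (Hoeffding's lemma and the maximal Azuma–Hoeffding inequality).** *Let $Y_1,\dots,Y_n$ be martingale differences. Suppose that, given the past, $Y_i$ lies in an interval of deterministic length $c_i$, and put $S=\sum_ic_i^2$. Then $\mathbb E[e^{\gamma Y_i}\mid\text{past}]\le e^{\gamma^2c_i^2/8}$ for all real γ, and*
$$\mathbb P\Big(\max_{j\le n}\Big|\sum_{i\le j}Y_i\Big|\ge x\Big)\le2e^{-2x^2/S}.$$
*Integrating the tail gives $\mathbb E(\sum_iY_i)^4\le S^2$.*

**Lemma A.2.** *If $\mathbb EY=0$, $\mathbb EY^2=\sigma^2>0$ and $\mathbb EY^4\le B\sigma^4$, then $\mathbb P\big(Y\ge\sigma/(4\sqrt B)\big)\ge1/(16B)$.*

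*Proof.* Hölder's inequality gives $\sigma^2\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}$. Hence $\mathbb EY_+=\mathbb E|Y|/2\ge\sigma/(2\sqrt B)$. By the Paley–Zygmund inequality, $\mathbb P(Y_+\ge\mathbb EY_+/2)\ge(\mathbb EY_+)^2/(4\sigma^2)$. □

**Lemma A.3 ([3]; see also Chapter 3 of [6]).** *There is an absolute constant c > 0 such that, for T ≥ K ≥ 2, every algorithm has expected regret at least $c\sqrt{KT}$ on some K-armed instance with i.i.d. Bernoulli rewards.*

## B Proofs of the Upper Bounds

Write $e_j=\rho_j-r$ and $\xi_{j+1}=X_{j+1}-f(\rho_j)$. The $\xi_j$ are martingale differences, each conditionally confined to an interval of length one. By (2), there are $\mu_j\in[\lambda,1]$, determined by $\rho_j$, such that

$$e_{j+1}=\Big(1-\frac{\mu_j}{j+1}\Big)e_j+\frac{\xi_{j+1}}{j+1}.\tag{6}$$

Within window n, put $N_j=\sum_{i=n}^{j-1}\xi_{i+1}/(i+1)$, so that $Z_n=\max_j|N_j|$.

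### B.1 Proof of Lemma 4.1

The first bound follows from Lemma A.1 and $\sum_{i=n+1}^{2n}i^{-2}\le1/(2n)$.

For the second, (6) and Lemma A.1 give, for every γ ≥ 0,

$$\mathbb E\cosh(\gamma e_j)\le e^{\gamma^2/(8j^2)}\,\mathbb E\cosh\big(\gamma(1-\lambda/j)e_{j-1}\big).$$

We iterate this, using $\prod_{i=j+1}^n(1-\lambda/i)\le((j+1)/(n+1))^\lambda$, $|e_0|\le1$ and $\cosh u\le e^{u^2/2}$. The result is

$$\mathbb E\cosh(\gamma e_n)\le\exp\Big(\frac{\gamma^2n^{-2\lambda}}2+\frac{\gamma^2}8\sum_{j=1}^n\frac{(2j/n)^{2\lambda}}{j^2}\Big)\le e^{\gamma^2v_n^2}.$$

Apply Markov's inequality with $\gamma=x/(2v_n^2)$. □

### B.2 Proof of Lemma 4.2

Let $\pi_j=\prod_{i=n}^{j-1}(1-\mu_i/(i+1))$ and $w_j=e_j-\pi_je_n-N_j$. Then $w_n=0$, and (6) gives

$$w_{j+1}=\Big(1-\frac{\mu_j}{j+1}\Big)w_j-\frac{\mu_j}{j+1}N_j.$$

This is a convex combination of $w_j$ and $-N_j$. By induction $|w_j|\le Z_n$, and so

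$$|e_j-\pi_je_n|\le2Z_n.$$

We also have $1\ge\pi_j\ge n/j\ge1/2$. For j < 2n, it follows that $\pi_j-\pi_{j+1}=\pi_j\mu_j/(j+1)\ge\lambda/(4n)$. These facts give (a) and (b). Taking j = 2n and using $\lambda/4\le1-\pi_{2n}\le1$ gives (c). □

### B.3 Proof of Theorem 4.3

We omit the subscript n from d, Z, ω and $\hat r$.

**Case 1: $Z\ge\lambda d/(32n_0)$.** Since $\hat r\in J$, Lemma 4.2(c) gives

$$|\hat r-r|\le d+8\omega/\lambda\le(9d+16Z)/\lambda\le QZ.$$

**Case 2: $Z<\lambda d/(32n_0)$.** Lemma 4.2(c) gives λd/8 ≤ ω ≤ 2d, so r ∈ J. By Lemma 4.2(a), all averages in the window lie within $\bar d=17d/\lambda$ of r, and so do all points of J. Note that $\bar d\le Q\omega$.

Let P be the polynomial of B3 at x = r, and put $E=Z+M\bar d^{\,s}$. The weights 1/(i+1) in the window sum to at most one, so

$$Z_n(\hat p)\le Z_n(P)\le E.$$

Set $u=\hat p-P$. Every partial sum of $u(\rho_i)/(i+1)$ starting at n has absolute value at most 2E. Every sum over a block of consecutive indices therefore has absolute value at most 4E.

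Let $m=n/n_0$, and consider the blocks

$$B_a=\{n+2am,\dots,n+(2a+1)m-1\},\qquad a=0,\dots,\ell.$$

Each has total weight at least $1/(2n_0)$. By the intermediate value theorem, the convex hull of $\{\rho_i:i\in B_a\}$ contains a point $x_a$ with $|u(x_a)|\le8n_0E$.

Indices in different blocks differ by more than m. By Lemma 4.2(b), the hulls are ordered and, for a ≠ b,

$$|x_a-x_b|\ge\frac{\lambda d}{4n_0}-4Z\ge\frac{\lambda d}{8n_0}.$$

For x ∈ J we have $|x-x_b|\le2\bar d$, and hence $|x-x_b|/|x_a-x_b|\le Q$. Since u has degree at most ℓ, Lagrange interpolation yields $|u(x)|\le(\ell+1)8n_0EQ^\ell$. Adding the error of P gives

$$\sup_J|\hat p-f|\le5n_0^2Q^\ell E.$$

Finally, (2), (5) and r ∈ J give

$$\lambda|\hat r-r|\le|f(\hat r)-\hat r|\le|\hat p(r)-r|+\sup_J|\hat p-f|\le2\sup_J|\hat p-f|.$$

Thus $|\hat r-r|\le Q^{\ell+2}(Z+MQ^s\omega^s)\le C_0(Z+\omega^s)$. □

### B.4 Proof of Theorem 4.4

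All sums over n in this proof run over the geometric sequence $\mathcal N$. Let ∗ denote a best arm, and write $r_k=r(\theta_k)$ and $\delta_k=r_*-r_k$. By (3), $\delta_k\ge D\Delta_k$. Define

$$\Gamma_t=C_0\sup_{n\in\mathcal N}\big(Z_{*,n}-\beta_t(n)\big)_+,\qquad W_{k,n}=C_0\big(Z_{k,n}+2\omega_{k,n}^s\big).$$

By Theorem 4.3, $U_{*,t}\ge r_*-\Gamma_t$. If the index of arm k uses window n, the same theorem gives $U_{k,t}\le r_k+W_{k,n}+C_0\beta_T(n)$. Playing k with window n in round t therefore implies

$$\delta_k\le\Gamma_t+W_{k,n}+C_0\beta_T(n).\tag{7}$$

Each pair (k, n) is played in at most 2n rounds.

**Moment bounds.** By Lemma 4.1, for x > 0,

$$\mathbb P\big(Z_{*,n}-\beta_t(n)\ge x\big)\le2e^{-4nx^2}\min\{1,\kappa n/t\}^4.$$

For q ∈ {1, 4}, we integrate and sum over n to obtain

$$\mathbb E\Gamma_t^q\le C\sum_nn^{-q/2}\min\{1,\kappa n/t\}^4\le C(\kappa/t)^{q/2}.\tag{8}$$

Let p = 2/α. Lemma 4.1, Lemma 4.2(c) and (4) give

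$$\mathbb EW_{k,n}^p\le C\psi(n)^p.\tag{9}$$

Here $\psi(n)^p=n^{-2}$, except in the critical case, where it equals $n^{-2}\ln^2(en)$.

**The case κ = 1.** Fix a suboptimal arm k and write δ = δ_k. At each play of k after initialization, some term on the right of (7) is at least δ/3.

- By (8), the first term accounts for at most $\sum_t\min\{1,Ct^{-2}\delta^{-4}\}\le C\delta^{-2}$ plays in expectation.
- By (9), the second accounts for at most $\sum_{n\le T}2n\min\{1,C\psi(n)^p\delta^{-p}\}$ plays in expectation. This is at most $C\delta^{-1/\alpha}$, or $C\delta^{-2}\ln T$ in the critical case.
- The third requires $n\le9C_0^2\delta^{-2}\ln T$, so it accounts for at most $C\delta^{-2}\ln T$ plays.

Add the $2n_0$ initial plays, and use $\delta^{-1/\alpha}\le\delta^{-2}+\delta^{-1/(s\lambda)}$ and $\delta\ge D\Delta_k$. Multiplying by $\Delta_k$ and summing over k proves the first bound.

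**The case κ = K.** Put N = T/K. Sum (7) over the rounds, using $W\le\psi(N)+W\mathbf 1\{W>\psi(N)\}$. This gives

$$D\,R(T)\le2n_0K+\sum_{t\le T}\Gamma_t+T\psi(N)+\sum_{k,n}2n\Big(C_0\beta_T(n)+W_{k,n}\mathbf 1\{W_{k,n}>\psi(N)\}\Big).$$

By (8), $\sum_t\mathbb E\Gamma_t\le C\sqrt{KT}$. Next,

$$\sum_nn\beta_T(n)=\sum_{n\le N}\sqrt{n\ln(N/n)}\le C\sqrt N.$$

By (9), the expected contribution of the W terms of one arm is at most

$$C\sum_{n\le N}n\psi(n)+C\psi(N)^{1-p}\sum_{n>N}n\psi(n)^p\le CN\psi(N).$$

Since $K\le\sqrt{KT}\le T\psi(N)$, the second bound follows. □

### B.5 Proof of Proposition 4.5

Let S(ϑ) be the sum in the definition of $\hat\theta_n$. Then $|S(\theta)|\le Z_n$. The weights sum to at least 1/2, so by B1, S decreases at rate at least D/2. Hence $|D\hat\theta_n-D\theta|\le2Z_n$.

Now repeat Appendix B.4 with $r_k=D\theta_k$, $C_0=2$, $W_{k,n}=2Z_{k,n}$, α = 1/2 and $\psi(n)=n^{-1/2}$. Both (8) and (9) then use only the first bound of Lemma 4.1, which holds for every F. □

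### B.6 Proof of Lemma 4.6

The function h(x) = f(x) − x has difference quotients in [−1, −λ]. It also satisfies |h| ≤ 1 and h(0) ≥ 0 ≥ h(1). Its flow therefore stays in [0,1] and is 1-Lipschitz in the initial point.

Let y solve $\dot y=h(y)$ with $y(0)=\rho_n$. Put $u_j=\sum_{i=n}^{j-1}1/(i+1)$ and $y_j=y(u_j)$. Then

$$y_{j+1}=y_j+\frac{h(y_j)}{j+1}+\zeta_j,\qquad|\zeta_j|\le\frac1{2(j+1)^2}.$$

Set $w_j=\rho_j-y_j-N_j$. As in Appendix B.2, $w_{j+1}+\zeta_j$ is a convex combination of $w_j$ and $-N_j$. Thus $|w_{2n}|\le Z_n+1/(4n)$. Since $|u_{2n}-\ln2|\le1/(2n)$, we obtain $|\rho_{2n}-\Psi_\theta(\rho_n)|\le2Z_n+1/n$.

For the last claim, let z be the difference of the solutions for θ and θ′ started at x. Then z(0) = 0 and $\dot z=b(u)-\mu(u)z$, where $b(u)\in[D(\theta-\theta'),\theta-\theta']$ and $\mu(u)\in[\lambda,1]$. Therefore

$$z(\ln2)=\int_0^{\ln2}b(u)\,e^{-\int_u^{\ln2}\mu}\,du\in\big[\tfrac D2(\theta-\theta'),\ \theta-\theta'\big].\qquad\square$$

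### B.7 Proof of Theorem 4.7

Constants in this proof may depend on D. We keep the notation $r_k$, $\delta_k$ and ∗ from Appendix B.4, and put Λ = ln T. By Lemma 4.1, with probability at least $1-4/T^2$,

$$Z_{k,m}\le\sqrt{\Lambda/m}\quad\text{and}\quad d_{k,m}\le4v_m\sqrt\Lambda\qquad\text{for all }k\text{ and }1\le m\le T.\tag{10}$$

The complementary event contributes O(1) to the expected regret, so we assume (10). In a phase with parameters ε and n, every observed window m ≥ n then has $Z_{k,m}\le\varepsilon$.

**Scores are accurate.** By Lemma 4.6 and the choice of $a_k$,

$$|\rho_{k,2a_k}-\Psi_{\theta_k}(x_k)|\le4\varepsilon.\tag{11}$$

If arms j and k share a label, then $|\Psi_{\theta_j}(x_k)-\Psi_{\theta_k}(x_k)|\le9\varepsilon$. Lemma 4.6 and (3) give $|r_j-r_k|\le18\varepsilon/(D\lambda)$. The arm j chosen in Step 3 has $|\hat r_{j,n'}-r_j|\le2C_0\varepsilon$ by Theorem 4.3. Every score is therefore within $C_1\varepsilon$ of the arm's equilibrium.

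It follows that arm ∗ is never deactivated, and that each survivor has $\delta_k\le4C_1\varepsilon$. Since ε halves between phases, every arm active in a phase satisfies

$$D\Delta_k\le\delta_k\le8C_1\varepsilon.\tag{12}$$

This also holds in phase 0, where ε = 1.

**There are few labels.** Let $L_k$ be the length of $H_k$, so that $\max\{\varepsilon,\omega_{k,n}\}\le L_k\le1$. Lemma 4.2(c) gives $d_{k,n}\le12L_k/\lambda$. With (12), we get

$$|x_k-r_*|\le L_k+d_{k,n}+\delta_k\le CL_k.$$

In phase i, choose q ∈ {0, …, i} with $2^{-q}\le L_k<2^{1-q}$. The interval $H_k$ contains a multiple of $2^{-q}$. By minimality of its denominator, $x_k$ is also such a multiple, and it lies within $C2^{-q}$ of $r_*$. Each q thus allows at most C values of $x_k$.

For a given $x_k$, (11), (12) and Lemma 4.6 place $\rho_{k,2a_k}$ within Cε of $\Psi_{\theta^*}(x_k)$. The second coordinate of the label therefore takes at most C values. A phase that reaches Step 2 has $4^i\le T$, so it has at most C(i+1) ≤ CΛ labels.

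**The cost of Step 3.** By (10), Lemma 4.2(c) and (4), for m ≤ T,

$$\omega_{j,m}^s\le C\Lambda^{s/2}\psi(m)\le C\Lambda^{(s+1)/2}m^{-\alpha}.$$

Step 3 moves beyond window m only if $\omega_{j,m}^s>\varepsilon$. It therefore plays each chosen arm at most $C(\Lambda^{(s+1)/2}/\varepsilon)^{1/\alpha}$ times.

**Total regret.** Put $G=\Lambda^{1+(s+1)/(2\alpha)}$. A phase uses at most $C(K\Lambda\varepsilon^{-2}+G\varepsilon^{-1/\alpha})$ rounds, and by (12) each round costs at most Cε. Let

$$\varepsilon_0=\sqrt{K\Lambda/T}+(G/T)^\alpha.$$

The phases with ε ≤ ε₀ cost at most CTε₀ in total. By geometric summation, the other phases cost at most

$$C\big(K\Lambda/\varepsilon_0+G\varepsilon_0^{1-1/\alpha}\big)\le CT\varepsilon_0.$$

Since $G^\alpha\le\Lambda^{1+s/2}$, the theorem follows. □

## C Proofs of the Lower Bounds

Both proofs use one construction. Fix a nondecreasing $C^\infty$ function φ that equals 0 on (−∞, −1] and 1 on [1, ∞). For 0 < δ < 1/2 and 0 < η ≤ 1/18, put $\theta_\pm=1/2\pm\eta$ and

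$$g(\rho)=\frac{\theta_+}{\theta_-}-\Big(\frac{\theta_+}{\theta_-}-\frac{\theta_-}{\theta_+}\Big)\,\phi\Big(\frac{\rho-1/2}\delta\Big).$$

The function g is nonincreasing and takes values in [4/5, 5/4]. It satisfies |g − 1| ≤ 5η and $|g^{(j)}|=O_j(\eta\delta^{-j})$ for j ≥ 1.

Given a function p and a number b > 0, define two instances:

$$A:\quad F^A(\theta,\rho)=p(\rho)+b\theta,\qquad(\theta_1,\theta_2)=(\theta_-,\theta_+),$$
$$B:\quad F^B(\theta,\rho)=p(\rho)+b\theta g(\rho),\qquad(\theta_1,\theta_2)=(\theta_+,\theta_-).$$

All other arms have quality zero. Two facts follow from the definitions.

- **(I)** The instances have the same rating probability for arm 1 when ρ ≥ 1/2 + δ, for arm 2 when ρ ≤ 1/2 − δ, and for every other arm at every ρ.
- **(II)** Suppose the instances can be coupled so that, with probability at least q, the first T ratings of every arm agree. Then $\mathbb E_A[R(T)]+\mathbb E_B[R(T)]\ge2\eta qT$.

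For (II), give the algorithm the same internal randomness in both instances. When the ratings agree it takes the same actions, and the two gaps of any arm sum to at least 2η.

### C.1 Proof of Theorem 5.1

The function F(θ, ρ) = θ satisfies B1–B4, so Lemma A.3 gives $\mathcal R(K,T)\ge c\sqrt{KT}$. This proves the theorem when λ > 1/2 or T is bounded. By (4), it remains to show that $\mathcal R(K,T)\ge cTv_T^s$ for λ ≤ 1/2 and large T.

For a small constant γ > 0, take

$$p(\rho)=(1-\lambda)\rho,\qquad b=\lambda,\qquad\delta=\gamma v_T,\qquad\eta=\gamma\delta^s.$$

**The instances are admissible.** This is clear for $F^A$. For $F^B$, we have $\partial_\theta F^B=\lambda g\in[\lambda/2,1]$, which gives B1 and B4. Also,

$$\partial_\rho F^B=1-\lambda+\lambda\theta g'\in[1/2-C\gamma,\ 1-\lambda],$$

which gives B2 for small γ. By monotonicity, $0\le F^B\le F^B(1,1)\le1$.

For s = 1, B3 follows from B2. For s > 1, the linear term p has degree at most ℓ, and

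$$|g^{(\ell)}(x)-g^{(\ell)}(y)|\le C\eta\delta^{-\ell}\min\{1,|x-y|/\delta\}\le C\gamma|x-y|^{s-\ell}.$$

Taylor's theorem then gives B3 for small γ.

**The averages stay on opposite sides.** Let $m=\lfloor v_T^{-2}\rfloor\le T$. As T → ∞, we have m → ∞ and $V_m/V_T\to1$. Indeed, $V_n$ converges when λ < 1/2, while $V_n\sim\ln n$ and $m\sim T/\ln T$ when λ = 1/2. Define the event

$$\mathcal E=\{\rho_{1,n}\ge1/2+\delta\ \text{ and }\ \rho_{2,n}\le1/2-\delta\ \text{ for all }m\le n\le T\}.$$

We claim that $\mathbb P_A(\mathcal E)\ge q_0>0$ for small γ and large T. Here $q_0$, and all constants in the proof of this claim, depend only on λ.

Consider arm 1 in instance A. Its equilibrium is $\theta_-$, and (6) holds with $\mu_j=\lambda$. Put $\Pi_n=\prod_{i=1}^n(1-\lambda/i)\asymp n^{-\lambda}$. Then

$$S_n=(\rho_{1,n}-\theta_-)/\Pi_n$$

is a martingale with increments $\xi_n/(n\Pi_n)$. All rating probabilities lie in [λ/3, 1 − λ/3]. Both the conditional variance and the squared conditional range of the n-th increment are therefore of order $n^{2\lambda-2}$.

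With probability at least λ/3 the first rating is 1, and then $S_1>0$. Conditionally on this, $S_m-S_1$ has mean zero and variance of order $V_T$. By Lemma A.1, its fourth moment is $O(V_T^2)$. Lemma A.2 now gives constants $c_1,c_2>0$ with

$$\mathbb P_A\big(S_m\ge2c_1\sqrt{V_T}\big)\ge c_2.$$

Given the first m ratings, Kolmogorov's maximal inequality for martingales bounds the probability of $\max_{m\le n\le T}|S_n-S_m|\ge c_1\sqrt{V_T}$ by $C(V_T-V_m)/V_T$. This is at most 1/2 for large T. So, with probability at least $c_2/2$,

$$\rho_{1,n}-\theta_-\ge c_1\Pi_T\sqrt{V_T}\ge c_3v_T\qquad\text{for all }m\le n\le T.$$

For $\gamma\le c_3/2$, the right side is at least δ + η, as required. The same argument applies to arm 2, with first rating 0 and the signs reversed. The arms are independent, which proves the claim.

**Coupling.** For arms 1 and 2, the rating probabilities in A and B differ by at most 7η at every ρ. For small γ, they all lie in [λ/4, 1 − λ/4]. Compare the laws of the first m ratings of these two arms in A and in B. By the chain rule and the bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, their Kullback–Leibler divergence is at most

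$$Cm\eta^2\le C\gamma^4.$$

By Pinsker's inequality, for small γ these ratings can be coupled to agree with probability at least $1-q_0/2$. Generate all remaining ratings from independent uniform variables shared by the two instances.

If the first m ratings agree and $\mathcal E$ occurs in A, then (I) shows by induction that the first T ratings of every arm agree. This has probability at least $q_0/2$. By (II),

$$\mathbb E_A[R(T)]+\mathbb E_B[R(T)]\ge q_0\eta T=q_0\gamma^{1+s}\,Tv_T^s.\qquad\square$$

### C.2 Proof of Theorem 5.3

Take δ = 1/(16L) and b = 1/2. Choose a $C^\infty$ function $p:[0,1]\to[1/8,3/8]$ with 0 ≤ p′ ≤ L and

$$p(\rho)=1/4+L(\rho-1/2)\qquad\text{for }|\rho-1/2|\le\delta.$$

Fix η ≤ min{1/18, (L − 1)δ} small enough that |g′| ≤ 2L. Both feedback functions take values in [0,1], and their θ-derivatives lie in [2/5, 5/8]. Their ρ-derivatives lie in [0, L], because g′ ≤ 0 is supported where p′ = L.

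Put $\tau=1/2+L\delta-\eta/2$, so that τ > 1/2 + δ. By (I) and the monotonicity of p, the following holds in both instances. Arm 1 has rating probability at least τ when ρ ≥ 1/2 + δ, and arm 2 has rating probability at most 1 − τ when ρ ≤ 1/2 − δ.

Generate both instances from shared independent uniform variables $u_{k,n}$, so that a rating is 1 exactly when $u_{k,n}$ is at most the rating probability. Consider the event

$$u_{1,1}\le1/8\qquad\text{and}\qquad\sum_{i=2}^n\big(\mathbf 1\{u_{1,i}\le\tau\}-1/2-\delta\big)\ge0\quad\text{for all }n\ge2.$$

It has positive probability, since the random walk has positive drift. On this event, induction shows that $\rho_{1,n}\ge1/2+\delta$ for all n ≥ 1 and that arm 1 has the same ratings in A and B.

Similarly, with positive probability,

$$\sum_{i=1}^n\big(\mathbf 1\{u_{2,i}>1-\tau\}-1/2-\delta\big)\ge0\quad\text{for all }n\ge1.$$

Then $\rho_{2,n}\le1/2-\delta$ for all n ≥ 0, and arm 2 has the same ratings in A and B. The two events are independent and do not depend on T, so (II) completes the proof. □
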